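# Strong Consensus Under the Law of Large Numbers Alone: Drift of Averaging Protocols and a Nonlinear Remedy on Rooted Digraphs

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask whether agents on a digraph with a spanning tree can converge to a common limit when the measurement noise is known only to have time averages tending to zero. Every deterministic linear or averaging protocol that follows a leader under vanishing noise is driven to infinity, on any leaderless such digraph, by some vanishing noise. Nevertheless the answer is yes. We construct a nonlinear protocol, for synchronous agents with memory, that converges whenever the noise on each link averages to zero and each link works with positive limiting frequency. It uses no knowledge of the network size or the noise. Under bounded noise it keeps the states bounded, and on strongly connected digraphs its residual error is optimal up to an absolute constant among deterministic protocols that follow leaders.**

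***Index Terms*—Consensus problems, directed graphs, ergodic noise, Kushner–Clark condition, link failure, stochastic approximation.**

## I. Introduction

In consensus seeking with noisy communication, agent $i$ observes the state $x_t^k$ of a neighbor as $y_t^{ik}=x_t^k+w_t^{ik}$, and all states are required to converge to one limit. The standard solution is the stochastic approximation algorithm

$$x_{t+1}^i=x_t^i+a_t\sum_{k\in\mathcal N_i}b_{ik}\,(y_t^{ik}-x_t^i),\tag{1}$$

with weights $b_{ik}>0$ and decreasing step sizes $a_t$.

Huang and Manton [1, Lemma 6] determined exactly which noise sample paths make (1) converge on a digraph with a spanning tree. Their criterion has two parts. The noise transverse to the consensus line must satisfy the Kushner–Clark condition [2], which for $a_t=1/(t+1)$ is the law of large numbers [3]. The noise along the consensus line, weighted by $a_t$, must form a convergent series.

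The second requirement is much stronger. Suppose two agents start at zero and observe each other with unit weights, with $a_t=1/(t+1)$ and the error $1/\log(t+3)$ on both links. The error tends to zero, yet both states grow like $\log\log t$. This raises a question: *does the series condition belong to the consensus problem, or only to the algorithm?*

Work on algorithms of type (1) has covered link failures, switching digraphs, correlated noise and impulsive noise [4]–[8], with assumptions that control the accumulated noise. For consensus dynamics with general disturbances, a vanishing disturbance makes the differences between states vanish [9, Proposition 1], while convergence of the states is obtained for summable disturbances [10, Theorem 4.2]. For bounded noise, dead-zone rules give approximate consensus when a noise bound is known [11]. Closest to our aim, Shi, Tesi and De Persis [12] obtain bounded states and approximate consensus on undirected graphs without such a bound. We know of no earlier protocol that achieves exact convergence on all digraphs with a spanning tree even for all noise sequences tending to zero.

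Relative to these results, we establish the following.

First, the obstruction extends far beyond (1). Suppose a deterministic protocol follows a leader under vanishing noise, and is linear, or continuous in the supremum norm, or forms convex combinations with arbitrary adaptive weights. Then some vanishing noise makes it diverge on any given leaderless digraph with a spanning tree (Theorem 5).

Second, the series condition can nevertheless be removed. An explicit protocol converges on every digraph with a spanning tree under the Kushner–Clark condition on each link, provided each link works a positive fraction of the time (Theorem 13). This covers all integrable zero mean stationary ergodic noise, with no independence or mixing assumption. The agents need a common clock and memory, but they communicate only through the noisy observations of their states.

Third, under bounded noise of unknown size, the same protocol keeps the states bounded, and their asymptotic oscillation is at most a multiple of the noise level (Theorem 12). On strongly connected digraphs the multiple has the order of the diameter, which is optimal (Proposition 6).

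Finally, the protocol can serve as a safeguard for (1). It then leaves the whole trajectory of (1) unchanged with probability as close to one as desired under a given nominal model, and still guarantees convergence under the weaker conditions (Theorem 15).

Two ingredients of the construction are borrowed. Combining minima with maxima to reach agreement on rooted digraphs comes from Charron-Bost and Moran [13]. Rounding to a fixed grid to absorb small errors is used, for instance, in [14]. A fixed grid cannot follow a leader exactly, and a grid refined on a fixed schedule can fall below the noise level. We therefore store a position on every dyadic grid, and let any drift trigger a return to the stored position at the corresponding scale. The signal that coordinates the return is comparable in size to the drift, so it is eventually received correctly.

Section II formulates the problem and Section III proves the negative results. Section IV describes the protocol and gives auxiliary lemmas. Section V proves convergence, Section VI treats the safeguard, and Section VII concludes.

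## II. The Consensus Problem and Noise Conditions

### A. Measurement Model

Let $G=(\mathcal N,\mathcal E)$ be a digraph without loops on $n\ge2$ nodes, and let $\mathcal N_i=\{k:(k,i)\in\mathcal E\}$ be the set of neighbors of $i$. A *leader* is a node with no neighbors. A *component* is a strongly connected component. We write $d$ for the diameter of $G$ with edge directions ignored.

(**A1**) Some node of $G$ has a path to every other node, that is, $G$ has a spanning tree. □

Let $\ell_t^{ik}\in\{0,1\}$ indicate whether the link $(k,i)$ works at time $t\ge0$. If it does, agent $i$ receives
$$y_t^{ik}=x_t^k+w_t^{ik}.$$
Otherwise it receives nothing, and we set $w_t^{ik}=0$. As in [1], an agent knows the time, its own state, and which of its incoming links work.

A *protocol* specifies $x_{t+1}^i$ as a deterministic function of $x_0^i$ and the observations of agent $i$ up to time $t$. The function may depend on $t$, $n$, $i$ and $\mathcal N_i$, but not on the rest of $G$. A leader keeps its initial state. Define
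$$\Delta=\lim_{T\to\infty}\operatorname{diam}\{x_t^i:\ t\ge T,\ i\in\mathcal N\}.$$
All states converge to a common finite limit if and only if $\Delta=0$. *Strong consensus* means that this holds almost surely (a.s.). *Mean square consensus* means that the states are square integrable and have a common limit in $L^2$.

### B. Sample Path Conditions

(**A2**) The sequence $a_t>0$ tends to zero, and $\sum_t a_t=\infty$. □

Divide time into *slots* $T_s=\{t_s,\ldots,t_{s+1}-1\}$, where $t_0=0$ and $t_{s+1}$ is the least integer with $\sum_{t\in T_s}a_t\ge1$. Put
$$L_s^{ik}=\sum_{t\in T_s}a_t\ell_t^{ik},\qquad W_s^{ik}=\sum_{t\in T_s}a_tw_t^{ik}.$$

(**A3**) On every edge, $\liminf_{s}L_s^{ik}>0$. □

(**A4**) On every edge, $\lim_s W_s^{ik}=0$. □

*Remark:* The Kushner–Clark condition for $w^{ik}$ says that $\sum a_tw_t^{ik}$ tends to zero uniformly over late time windows on which $\sum a_t$ is bounded by a constant. It implies (**A4**). We impose the condition link by link, whereas [1, Lemma 6] concerns linear combinations of the link noises. Under the stochastic assumptions of [1], both (**A3**) and (**A4**) hold a.s. by martingale convergence.

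## III. Drift of Linear and Averaging Protocols

In this section no link fails. Fix a protocol, an agent $i$, a nonempty neighbor set and an initial state. For a real sequence $u$, let $F_iu$ be the state sequence of this agent when all its observations at time $t$ equal $u_t$. Thus $(F_iu)_t$ depends only on $u_0,\ldots,u_{t-1}$.

*Definition 1 (Following Leaders):* A protocol follows leaders if, on every acyclic digraph satisfying (**A1**), all states converge to the leader's state for all initial states and all noise sequences tending to zero. □

*Definition 2 (Step Stability):* A protocol is step stable if, for every map $F_i$ and every convergent $u$,
$$\lim_{\delta\downarrow0}\ \limsup_{\tau\to\infty}\ \big\|F_i(u+\delta1_{[\tau,\infty)})-F_iu\big\|_\infty=0.\qquad\square$$

We first note that no choice of step sizes protects (1) against all ergodic noise. The underlying divergence of weighted ergodic series is classical [15].

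*Proposition 3:* Assume (**A1**), (**A2**), and that $G$ has no leader. There is a zero mean stationary ergodic Gaussian process such that, with independent copies of it as link noises, (1) converges with probability zero.

*Proof:* For $m\ge1$, choose $\tau_m$ with $\sum_{t\le\tau_m}a_t\ge2^m$, and $\lambda_m\in(0,1)$ with $\lambda_m^{\tau_m}\ge1/2$. The covariance function $\sum_m2^{-m}\lambda_m^{|t|}$ tends to zero, so it defines an ergodic Gaussian process. With the invariant probability vector $\pi$ of [1, Proposition 3],
$$\pi x_{\tau+1}-\pi x_0=\sum_{t\le\tau}a_t\sum_{(k,i)\in\mathcal E}\pi_ib_{ik}w_t^{ik}.$$
Since there is no leader, $c=\sum(\pi_ib_{ik})^2$ is positive. At $\tau=\tau_m$ the right side is Gaussian with variance at least $c\,2^{m-1}$. Hence it is a.s. unbounded in $\tau$. □

*Lemma 4:* Suppose a protocol follows leaders.

(i) If $u_t\to\theta$, then $(F_iu)_t\to\theta$.

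(ii) The protocol is step stable if each $F_i$ has one of the following properties:

- (a) it is continuous in the supremum norm on convergent sequences;
- (b) it is affine, as for any linear protocol with memory and time-varying coefficients;
- (c) after some fixed time, $(F_iu)_{t+1}$ always lies between $(F_iu)_t$ and $u_t$, as for any rule forming convex combinations of the current state and observations.

*Proof:* (i) Pick $k\in\mathcal N_i$. Consider the acyclic digraph with edges $(k,j)$ for $j\ne k$ and $(j,i)$ for $j\in\mathcal N_i$. Let $x_0^k=\theta$, and put no noise on edges that do not end at $i$. The states $x^j$, $j\neq i$, do not depend on the observations of $i$, and they tend to $\theta$. So the noise $w_t^{ij}=u_t-x_t^j$ tends to zero. Under this noise $x^i=F_iu$, which proves (i).

(ii) Case (a) is immediate. In case (b), the functionals $u\mapsto(F_iu-F_i0)_t$ are continuous and linear on the Banach space of convergent sequences, and pointwise bounded by (i). The uniform boundedness principle gives (a).

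In case (c), let $u_t\to\theta$. For large $\tau$, both $u_t$ and $(F_iu)_t$ are within $\delta$ of $\theta$ for $t\ge\tau$. The perturbed output agrees with $F_iu$ up to time $\tau$ and then stays in $[\theta-\delta,\theta+2\delta]$. The two outputs differ by at most $3\delta$. □

*Theorem 5:* Let a step stable protocol follow leaders, and let $G$ satisfy (**A1**) and have no leader. For every initial state there are noise sequences tending to zero under which $x_t^i\to+\infty$ for all $i$.

*Proof:* Let $\mathcal U$ be the set of bounded nondecreasing sequences, and put
$$\omega_t(u)=\max_i|(F_iu)_t-u_t|.$$
This depends only on $u_0,\ldots,u_t$. By Lemma 4, it tends to zero for $u\in\mathcal U$.

Step 1—(Moving far with a small tracking error). Let $u^0\in\mathcal U$ satisfy $\omega_t(u^0)\le\eta$ for $t\ge s_0$, where $\eta>0$. Let $\mathcal A$ consist of the $u\in\mathcal U$ that agree with $u^0$ on $[0,s_0]$ and satisfy the same bound. We claim that the limits of the members of $\mathcal A$ are unbounded.

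Suppose not. We use a greedy selection, as in the ordering principle of [16]. Given $u^m\in\mathcal A$ and $s_m$, let $\mathcal A_m$ consist of the members of $\mathcal A$ that agree with $u^m$ on $[0,s_m]$. Let $\mu_m$ be the supremum of their limits. Choose $u^{m+1}\in\mathcal A_m$ and $s_{m+1}>s_m$ with
$$u^{m+1}_{s_{m+1}}\ge\mu_m-2^{-m}.$$
Let $u^\infty$ agree with $u^m$ on $[0,s_m]$ for every $m$. It is nondecreasing and bounded above by $\mu_0$, so by causality it lies in every $\mathcal A_m$. Its limit is at least $\mu_m-2^{-m}$.

By step stability there is $\delta\in(0,\eta/3)$ such that, for all large $\tau$, the sequence $u'=u^\infty+\delta1_{[\tau,\infty)}$ satisfies $\|F_iu'-F_iu^\infty\|_\infty\le\eta/3$ for all $i$. Given $m$, take such a $\tau>s_m$ with $\omega_t(u^\infty)\le\eta/3$ for $t\ge\tau$. Then $u'\in\mathcal A_m$, so $\mu_m\ge\mu_m-2^{-m}+\delta$. This is false for large $m$.

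Step 2—(Letting the error vanish). Start with $v^1\equiv2$. Suppose $v^m\in\mathcal U$ has limit greater than $m$. Choose $\tau_m$, larger than its predecessors, such that $v^m_{\tau_m}>m$ and $\omega_t(v^m)\le1/m$ for $t\ge\tau_m$. Step 1 gives $v^{m+1}\in\mathcal U$ that agrees with $v^m$ on $[0,\tau_m]$, obeys the same bound, and has limit greater than $m+1$. The sequence $u$ that agrees with each $v^m$ on $[0,\tau_m]$ satisfies $u_t\to\infty$ and $\omega_t(u)\to0$.

Step 3—(Closing the loop). Set $w_t^{ik}=u_t-(F_ku)_t$, which tends to zero. By induction on $t$, we have $x_t^i=(F_iu)_t$, and every observation at time $t$ equals $u_t$. Hence $x_t^i\to\infty$. □

The next bound does not need step stability.

*Proposition 6:* Let a protocol follow leaders, and assume (**A1**). For every $b>0$ and every initial state, there is noise with $\limsup_t|w_t^{ik}|\le b$ on all edges for which $\Delta\ge db$.

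*Proof:* Let $i_0$ be an endpoint of a diameter, and put $\theta_i=c+b\operatorname{dist}(i,i_0)$, using undirected distance. If there is a leader $i$, choose $c$ so that $\theta_i=x_0^i$. Take $w_t^{ik}=\theta_i-x_t^k$. Every observation of agent $i$ then equals $\theta_i$, so $x_t^i\to\theta_i$ by Lemma 4. Thus $w_t^{ik}\to\theta_i-\theta_k\in[-b,b]$ and $\Delta=db$. □

## IV. The Anchor Protocol and Auxiliary Lemmas

### A. Description

Assume (**A2**). Each agent holds its state constant during a slot, and we call this value its *display*. At the end of slot $s$, agent $i$ forms the *reading*
$$r_s^{ik}=\frac1{L_s^{ik}}\sum_{t\in T_s:\ \ell_t^{ik}=1}a_ty_t^{ik}\tag{2}$$
of each neighbor. If $L_s^{ik}=0$, it uses its own state as the reading. The *reading error* $e_s^{ik}$ is the reading minus the display of $k$. It equals $W_s^{ik}/L_s^{ik}$ when $L_s^{ik}>0$. An agent's own displays and readings are its *recorded values*.

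A *mesh* is a number $2^m$ with $m\in\mathbb Z$. For a mesh $h$, let $[z]_h$ be the point of $h\mathbb Z$ nearest to $z$, with ties rounded up. Agent $i$ stores a *rest value* $\xi^i$ and, for each mesh $h$, an *anchor* $q^i(h)\in h\mathbb Z$. Initially $\xi^i$ is its starting state and $q^i(h)=[\xi^i]_h$. At any time, finitely many numbers determine all the anchors.

The slots are grouped into *stages* $j=1,2,\ldots$, where stage $j$ has $3j+1$ slots. Each stage is assigned a mesh by a fixed schedule in which every mesh occurs infinitely often. All agents begin a stage inactive. In stage $j$, with mesh $h$, agent $i$ does the following.

1. **Test (one slot).** It displays $\xi^i$. It then examines all its recorded values since the end of the preceding stage of mesh $h$, or since it started if there was none. If one of them is at distance at least $3h$ from the current $q^i(h)$, the test *fires* and the agent becomes active.

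2. **Alarm ($j$ slots).** It displays $\xi^i+h$ if active and $\xi^i$ otherwise. It becomes active at the end of a slot if its reading of some neighbor exceeds its test-slot reading of that neighbor by more than $h/2$.

3. **Agreement ($2j$ slots).** If inactive, it displays $\xi^i$. If active, it first sets $v^i=q^i(h)$. In each of the first $j$ slots it displays $v^i$ and then updates
$$v^i\leftarrow\Pi^i\big(\min\{v^i,\ [r_s^{ik}]_h:k\in\mathcal N_i\}\big),$$
where $\Pi^i$ is the projection onto $[q^i(2h)-6h,\ q^i(2h)+6h]$. In the last $j$ slots it does the same with max in place of min.

4. **Commit.** If active, it sets $\xi^i=v^i$ and $q^i(h')=v^i$ for all meshes $h'\le h$.

Note that $v^i\in h\mathbb Z$ throughout, and that a leader is never active. All agents use the same rule, which does not involve $n$.

### B. Auxiliary Lemmas

The first lemma limits the harm done by stages whose mesh is below the noise level.

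*Lemma 7:* For any noise and any mesh $g$, we always have $|\xi^i-q^i(g)|\le6g$. During a stage of mesh less than $g$, every display of agent $i$ is within $7g$ of $q^i(g)$.

*Proof:* The relations $|q^i(h)-q^i(2h)|\le6h$ and $\xi^i=\lim_{h\to0}q^i(h)$ hold initially and are preserved by each commit. So for $h<g$, a point within $6h$ of $q^i(2h)$ is within $6(h+2h+\cdots+g/2)<6g$ of $q^i(g)$. This covers $v^i$, and letting $h\to0$ covers $\xi^i$. An alarm adds at most $g/2$. □

Let $K$ be a component and $\delta>0$. Call $K$ *$\delta$-regular from stage $j_0\ge n$* if all its agents run the protocol in the stages $j\ge j_0$ and, in these stages,

- the reading errors on edges within $K$ are at most $\delta$ in absolute value;
- the readings on edges entering $K$ from outside lie in one closed interval $J$ of length $\delta$.

This property persists when $\delta$ and $J$ are enlarged.

*Lemma 8:* Let $K$ be $\delta$-regular from stage $j_0$, and consider a stage $j\ge j_0$ of mesh $h>4\delta$. If no test in $K$ fires, no agent of $K$ becomes active. Otherwise all of them are active by the end of the alarm, and during agreement every rounded reading within $K$ equals the corresponding display.

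*Proof:* During the alarm, a reading differs from its test-slot value by at most $2\delta<h/2$ if the neighbor is outside $K$ or inactive. It exceeds that value by at least $h-2\delta>h/2$ if the neighbor is an active member of $K$. So activity starts only from a test, and it spreads through $K$ in fewer than $n\le j$ slots. During agreement the displays lie in $h\mathbb Z$ and the errors are less than $h/2$. □

*Lemma 9:* Let $K$ be $\delta$-regular from stage $j_0$, and let $h>64\delta$ be a mesh. Let $I$ be a closed interval, possibly a point, with endpoints in $h\mathbb Z$, and suppose $J\subset I$ if some edge enters $K$. Assume that at the start of a stage $j_1\ge j_0$,
$$q^i(h')\in I\quad\text{for all } i\in K\text{ and all meshes } h/16\le h'\le h.\tag{3}$$
Then all values recorded in $K$ are at distance less than $h$ from $I$, from stage $j_1$ up to and including the first slot, if any, in which a test of mesh at least $h$ fires in $K$.

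*Proof:* Put $g=h/16>4\delta$. We check, for each stage in this period, that (3) is preserved and that the displays are within $14g$ of $I$. Let $h'$ be the mesh of the stage.

If $h'<g$, the anchors in (3) do not change. The displays are within $7g$ of $I$ by Lemma 7.

If $h'\ge h$, no agent of $K$ is active in the period considered, by Lemma 8. The displays are rest values, which are within $6g$ of $I$.

If $g\le h'\le h/2$, the displays $\xi^i$ and $\xi^i+h'$ are within $6g+8g$ of $I$. By Lemma 8, it remains to treat agreement with all of $K$ active. Each $v^i$ starts in $I$. Rounded readings within $K$ are exact. Rounded readings from outside lie in $I$, because rounding is monotone and fixes the endpoints of $I$. Minima and maxima therefore stay in $I$. Finally, $\Pi^i$ moves a point toward $q^i(2h')\in I$ without passing it. Hence $v^i$ stays in $I$, and the commit preserves (3).

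Readings from outside lie in $I$, and readings within $K$ are within $14g+\delta<h$ of $I$. □

*Lemma 10:* Let $K$ be $\delta$-regular from stage $j_0$. Suppose $J$ also contains the starting states in $K$ and all values recorded in $K$ before stage $j_0$. Suppose further that no agent of $K$ was active before stage $j_0$ at a mesh greater than $4\delta$. Let $h$ be the mesh in $(64\delta,128\delta]$. Then no agent of $K$ is ever active at a mesh $h'\ge h$, and all values recorded in $K$ are within $2h$ of $J$.

*Proof:* Let $I\supset J$ be the smallest interval with endpoints in $h\mathbb Z$. Its length is at most $2h$, and its points are within $h$ of $J$. At the start of stage $j_0$, the anchors of mesh at least $h/16$ are still roundings of the starting states. So (3) holds.

Suppose a test of mesh $h'\ge h$ fires in $K$, and consider the first one, at agent $i$. By Lemma 9, each value it examines is at distance less than $3h$ from every point of $I$. The anchor $q^i(h')$ still has its initial value. If $h'=h$, this anchor lies in $I$. If $h'\ge2h$, it is within $h'/2$ of $I$, and $3h+h'/2\le2h'$. In neither case can the test fire. Lemmas 8 and 9 now give both assertions. □

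The key fact is that every mesh sufficiently above the noise level eventually falls silent.

*Lemma 11:* Let $K$ be $\delta$-regular from some stage.

(i) If some edge enters $K$, all states in $K$ eventually stay within $769n\delta$ of $J$.

(ii) If no edge enters $K$, they eventually stay in one interval of length $769(d_K+1)\delta$, where $d_K$ is the undirected diameter of $K$.

*Proof:* Let $h^*$ be the mesh in $(64\delta,128\delta]$. We first show that only finitely many stages of mesh $h^*$ have an active agent in $K$. Suppose otherwise.

Step 1—(The largest recurrent mesh). Lemma 10 applies after $\delta$ and $J$ are sufficiently enlarged. So the meshes at which $K$ has an active agent are bounded above. Let $h\ge h^*$ be the largest mesh at which this happens infinitely often. After some time, no agent of $K$ is active at any larger mesh. Fix a later regular stage of mesh $h$ with an active agent in $K$. By Lemma 8, all of $K$ is active in it.

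Step 2—(The projections have no effect in this stage). If $\Pi^i$ changed a value, the result would be at distance exactly $3(2h)$ from $q^i(2h)$. It would be displayed in the next slot, as $v^i$ or as the new $\xi^i$. Since $q^i(2h)$ no longer changes, the next test of mesh $2h$ would fire. This contradicts Step 1.

Step 3—(Agreement). If no edge enters $K$, the $j\ge n$ minimum updates make all $v^i$ equal, and the maximum updates change nothing. Let $I$ consist of this common value.

Otherwise, let $I=[\alpha,\beta]\supset J$ be the smallest interval with endpoints in $h\mathbb Z$. Rounded readings from outside lie in $I$. During the minimum updates, the inequality $v^i\le\beta$ spreads from the entering edges to all of $K$. The maximum updates preserve it, and they spread the inequality $v^i\ge\alpha$ in the same way.

In both cases $I$ has length at most $2h$, and (3) holds after the commit.

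Step 4—(No further activity). By Lemma 8, the next activity of $K$ at mesh $h$ begins with a test that fires, say at agent $i$. This test examines only values recorded after the stage fixed in Step 1. By Lemma 9 they are at distance less than $h$ from $I$, hence less than $3h$ from $q^i(h)\in I$. This is a contradiction.

Thus each $q^i(h^*)$ is eventually a constant $q^i$, and the tests of mesh $h^*$ stop firing. Every late display is examined by such a test, or equals the rest value shown in one. Hence eventually $|x_t^i-q^i|<3h^*$. The readings in a late test slot give
$$|q^i-q^k|\le6h^*+\delta\le769\delta$$
on every edge within $K$. They also give $\operatorname{dist}(q^i,J)<3h^*$ whenever $i$ has a neighbor outside $K$. Summing along paths proves (i) and (ii). □

## V. Almost Sure and Mean Square Convergence

For a run of the anchor protocol, put
$$\varepsilon=\limsup_s\max_{(k,i)\in\mathcal E}|e_s^{ik}|,\qquad \bar e=\sup_s\max_{(k,i)\in\mathcal E}|e_s^{ik}|.$$
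Under (**A1**), list the components as $K_1,K_2,\ldots$ so that edges between components go from earlier to later ones. Every component except $K_1$ has an entering edge.

*Theorem 12:* Assume (**A1**), (**A2**) and $\varepsilon<\infty$. There is a constant $C_n$, depending only on $n$, such that the anchor protocol satisfies:

(i) $\Delta\le C_n\varepsilon$, and $\Delta\le1538\,d\,\varepsilon$ if $G$ is strongly connected;

(ii) $\operatorname{diam}\{x_t^i:t\ge0,\ i\in\mathcal N\}\le C_n\big(\max_{i,k}|x_0^i-x_0^k|+\bar e\big)$.

*Proof:* Let $\Delta_m$ be defined like $\Delta$, using only $K_1\cup\cdots\cup K_m$. For every $\delta>\varepsilon$, the component $K_1$ is $\delta$-regular from some stage. Lemma 11(ii) gives $\Delta_1\le769(d_{K_1}+1)\varepsilon$, which proves the strongly connected case.

For $m\ge2$, take $\delta>\Delta_{m-1}+2\varepsilon$. One interval $J$ of length $\delta$ contains all late states of the earlier components and all late readings of them. So $K_m$ is $\delta$-regular from some stage, and Lemma 11(i) gives $\Delta_m\le(1+1538n)\delta$. Hence
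$$\Delta_m\le(1+1538n)(\Delta_{m-1}+2\varepsilon),$$
and (i) follows by induction. Part (ii) is proved in the Appendix. □

*Remark:* If (**A3**) holds and $\limsup_t|w_t^{ik}|\le b$ on all edges, then $\varepsilon\le b$. By Proposition 6, the order $db$ for strongly connected digraphs cannot be improved by any protocol that follows leaders. We make no optimality claim for $C_n$.

*Theorem 13:* Under (**A1**) and (**A2**), the anchor protocol makes all states converge to a common finite limit on every sample path satisfying (**A3**) and (**A4**).

*Proof:* For large $s$ we have $e_s^{ik}=W_s^{ik}/L_s^{ik}$, which tends to zero. Apply Theorem 12(i) with $\varepsilon=0$. □

Since this holds path by path, the noise and the link failures may depend on each other and on the states in any way.

*Corollary 14:* Assume (**A1**), and run the anchor protocol with $a_t=1/(t+1)$.

(i) The states converge to a common limit whenever, on every edge,
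$$\frac1t\sum_{\tau<t}w_\tau^{ik}\to0\qquad\text{and}\qquad\frac1t\sum_{\tau<t}\ell_\tau^{ik}\to p_{ik}>0.$$

(ii) Strong consensus holds if, for each edge, $(\ell_t^{ik},w_t^{ik})$ is stationary and ergodic with $E\ell_0^{ik}>0$, $E|w_0^{ik}|<\infty$ and $Ew_0^{ik}=0$.

(iii) If in (ii) no link fails, and $x_0$ and the noises are square integrable, then mean square consensus also holds.

*Proof:* For a sequence $z$, let $m_t=t^{-1}\sum_{\tau<t}z_\tau$ and $m_0=0$. Then $a_tz_t=m_{t+1}-m_t+a_tm_t$. Since $1\le\sum_{t\in T_s}a_t\le2$,
$$\Big|\sum_{t\in T_s}a_tz_t\Big|\le4\sup_{t\ge t_s}|m_t|.\tag{4}$$
Applying (4) to $\ell^{ik}-p_{ik}$ and to $w^{ik}$ gives (**A3**) and (**A4**). This proves (i), and Birkhoff's theorem gives (ii).

For a stationary square integrable sequence $z$, the dominated ergodic theorem [17] gives $E\sup_t|m_t|^2\le4Ez_0^2$. In case (iii), (4) therefore shows that $\bar e\in L^2$. By Theorem 12(ii), $\sup_t|x_t|\in L^2$, and dominated convergence completes the proof. □

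In particular, Corollary 14(iii) covers every noise process constructed in Proposition 3.

## VI. Safeguarding Stochastic Approximation

When the noise is well behaved, one would prefer to run (1). Fix any nominal protocol, and tolerances $\eta_s\in(0,\infty]$ tending to zero. Each agent runs the nominal protocol and also forms the readings (2). After slot $s$ it checks, for every $s'\le s$, that its states and readings in slots $s',\ldots,s$ form a set of diameter at most $\eta_{s'}$. After its first failed check, it switches permanently to the anchor protocol at the beginning of the next stage, starting from its current state. Switches are not announced, and some agents may never switch.

*Theorem 15:* Assume (**A1**) and (**A2**).

(i) For any nominal protocol and tolerances, the safeguarded states converge to a common finite limit on every sample path satisfying (**A3**) and (**A4**).

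(ii) Fix $G$ and a probability law for the initial states, links and noises. Suppose that (**A3**) and (**A4**) hold a.s., and that the nominal protocol reaches strong consensus. For every $\gamma>0$, the tolerances can be chosen so that, with probability at least $1-\gamma$, no agent ever switches.

*Proof:* (i) Call an agent *settled* if its states and all its readings converge to a single finite limit. An agent that never switches is settled.

We claim that a neighbor $k$ of a settled agent $i$ is settled with the same limit $\theta$. Each late reading of $k$ is a weighted average of its states over a slot, plus a vanishing error. This proves the claim if $k$ never switches.

If $k$ switches, its state is eventually constant on slots, so $x_t^k\to\theta$. For each mesh $h$ its test fires only finitely often, since each firing is followed by a jump of size $h$. So every late value that $k$ records outside the stages of mesh $h$ is within $6h$ of its display at the next test of mesh $h$. The same argument with $2h$ covers the remaining slots. Thus the readings formed by $k$ are asymptotically within $12h$ of $\theta$. Letting $h\to0$ proves the claim.

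It follows that the settled agents form a union of components. If this union is nonempty, it contains $K_1$ and has a single limit. In each remaining component all agents switch. Treat these components in order, assuming inductively that all earlier ones converge to a common limit $\theta$. The component is then $\delta$-regular from some stage for every $\delta>0$, with $J$ centered at $\theta$ unless the component is $K_1$. Lemma 11(ii) gives a common limit in $K_1$, and Lemma 11(i) gives convergence to $\theta$ in the later components.

(ii) In the nominal run, let $Z_s$ be the diameter of the set of all states and readings from slot $s$ on. Then $Z_s\downarrow0$ a.s. Choose $s_1<s_2<\cdots$ with $P(Z_{s_m}>1/m)\le\gamma2^{-m}$. Put $\eta_s=\infty$ for $s<s_1$, and $\eta_s=1/m$ for $s_m\le s<s_{m+1}$. With probability at least $1-\gamma$ we have $Z_s\le\eta_s$ for all $s$, and then no check fails. □

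Part (ii) applies to the algorithms of [1] under the hypotheses of Theorem 8, Corollary 9 or Theorem 11 of that paper.

## VII. Conclusion

On digraphs with a spanning tree, the law of large numbers on each link is enough for strong consensus. No protocol achieving this on all such digraphs can be step stable, so none can be linear or of averaging type. The anchor protocol achieves it by returning to stored positions when the network drifts, and it can be attached to stochastic approximation as a safeguard. It relies on synchronized stages, a common origin for the states, and growing memory. We have not obtained a convergence rate, and its limit need not be a weighted average of the initial states.

## Appendix
### Proof of Theorem 12(ii)

Step 1—(The first $n-1$ stages). Let $R_j$ consist of the initial states, all values recorded before stage $j$, and the rest values at the start of stage $j$. Put $D_j=\operatorname{diam}R_j+\bar e$, so that $D_1=\max_{i,k}|x_0^i-x_0^k|+\bar e$.

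Let $h$ be the mesh of stage $j$. Every anchor of this mesh is within $h/2$ of $R_j$. Suppose some agent becomes active in this stage. The first activation comes either from a test, which gives $3h\le D_j+h/2$, or from reading errors alone, which gives $h/2<2\bar e$. In both cases $h\le4D_j$.

Alarm displays and the starting values of $v^i$ are within $h$ of $R_j$. The projection interval contains the previous $v^i$, so each agreement update extends the range of these values by at most $\bar e+h/2$ on each side. Hence $R_{j+1}$ lies within $(2j+2)(h+\bar e)$ of the convex hull of $R_j$, and
$$D_{j+1}\le(20j+21)D_j.$$
This also holds if no agent becomes active. Therefore $D_n\le C_n'D_1$ for a constant $C_n'$, and all activity before stage $n$ occurs at meshes at most $4D_n$.

Step 2—(The remaining stages). Take any $\delta_1>D_n$, and an interval $J_1\supset R_n$ of length $\delta_1$. Lemma 10 applies to $K_1$ with $j_0=n$, so all states in $K_1$ stay within $256\delta_1$ of $J_1$.

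Let $J_{m+1}$ be the closed $257\delta_m$-neighborhood of $J_m$, which has length $\delta_{m+1}=515\delta_m$. Inductively, $J_{m+1}$ contains $R_n$, all states in $K_1,\ldots,K_m$, and all readings of those states. So Lemma 10 applies to $K_{m+1}$ with this interval. All states therefore lie in an interval of length $515^n\delta_1$. Letting $\delta_1\downarrow D_n$ completes the proof. □
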